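# Burstiness-constrained Markov decision processes with real rates: A sharp criterion for finite convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feasible states of a Markov Decision Process (MDP) with $(\sigma,\rho)$-burstiness constraints are the limit of a value iteration. Golan and Shimkin showed that this iteration terminates when the costs, the rates $\rho$ and the burstiness parameters $\sigma$ lie on a common grid. We drop the requirement on $\sigma$ and replace the one on $\rho$ by a necessary and sufficient condition. With integer costs, the iteration terminates for every model if, and only if, no nontrivial nonnegative integer combination of the irrational rates is an integer. We give an explicit iteration bound that contains the earlier one, and characterize the rate vectors for which the number of iterations is polynomial in the model size. Almost all rate vectors are of this kind. When the criterion fails, feasibility can be undecidable, even with costs in $\{0,1\}$. With no grid assumption at all, termination holds on an open dense set of cost functions.

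*Keywords:* Dynamic programming; Constrained Markov decision processes; Burstiness constraints; Diophantine approximation

## 1. Introduction

A $(\sigma,\rho)$-*burstiness constraint* allows a cost sequence $(d_t)$ to exceed the rate $\rho$ by a total of at most $\sigma$ in any time window:

$$\sum_{t=t_1}^{t_2}(d_t-\rho)\le\sigma,\qquad 0\le t_1\le t_2. \tag{1}$$

These constraints originate in network calculus (Cruz, 1991). Golan & Shimkin (2023) imposed $m$ of them on a finite MDP, to hold with probability one, and characterized the feasible states as the limit of a value iteration. Their Theorem 22 shows that the limit is reached in finitely many steps if, for each constraint, the rate, the burstiness parameter and all cost values are multiples of one constant. The number of steps is then at most the number of states times the number of grid points.

A grid is natural for costs that count packets or orders. It is less natural for rates, which are design parameters. For rates with denominator $D$, the bound just mentioned grows like $D^m$, and for irrational rates there is no guarantee of termination. Rounding the rates down may turn a feasible problem into an infeasible one. We ask how much of the grid assumption is really needed.

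Feasibility under (1) can also be viewed as a multi-dimensional energy game with weak upper bounds, the energy being the unused burst allowance. Such games were studied for integer weights by Bouyer et al. (2008) and Fahrenberg et al. (2011). Integer weights also underlie the pseudo-polynomial algorithm of Jurdziński, Lazić & Schmitz (2015) for energy games of fixed dimension. The general backward algorithm of Lemke & Bisping (2025) requires a well-founded order on the energies. These results do not cover irrational rates, for which the possible energy levels can be dense in an interval. In the related setting of timed automata, irrational constants make reachability undecidable (Miller, 2000).

Our proofs borrow several ideas. Trajectories that return below an earlier point are a standard tool for monotone systems (Sadraddini & Belta, 2016; Saoud & Arcak, 2022), and our induction on the number of coordinates that reach zero is in the spirit of Rackoff (1978). We also need a one-sided form of Dirichlet's approximation theorem. Qualitative one-sided approximation was studied through positive functionals by Handelman & Roy (2015). Our quantitative version is a variant of classical transference (Cassels, 1957, Chapter V). Its proof combines the kernel method of Bohr & Jessen (1932) with a pigeonhole argument over scales, familiar from quantitative equidistribution.

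Our contributions are as follows.

1. For integer costs and real $\sigma,\rho$, we give an explicit iteration bound. On the grid it reduces exactly to that of Golan and Shimkin (Theorem 5).
2. We determine the rate vectors for which the iteration always terminates, and those for which it terminates in polynomially many steps. This is the main result (Theorem 8).
3. For arbitrary real data, we prove termination on an open dense set of cost functions (Theorem 9).
4. We show that no other algorithm can handle all rates: feasibility is undecidable for one fixed vector of quadratic irrational rates (Theorem 10).

Section 2 sets up the model, and Section 3 examines the structure of the iterates. Sections 4 and 5 analyze convergence for integer and real costs, respectively, and Section 6 proves undecidability. Section 7 treats constrained optimization. An example and some open questions close the paper.

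## 2. Model and problem formulation

Vector inequalities, floors and positive parts are taken componentwise, and $|\cdot|$ denotes the maximum norm of a vector. For real $x$, we write $\{x\}$ for its fractional part and $\|x\|$ for its distance to the nearest integer.

### 2.1. The feasibility iteration

The MDP has a finite state set $S$ and finite nonempty action sets $A_s$. Let $S'(s,a)$ be the set of states reached from $(s,a)$ with positive probability. The $m$ constraints are specified by costs $d(s,a)\in\mathbb R^m$, rates $\rho\in\mathbb R^m$ and burstiness parameters $\sigma\in\mathbb R^m_+$.

The *successors* of an augmented state $(s,y)\in S\times\mathbb R^m_+$ under action $a$ are the pairs

$$\big(s',\,(y+d(s,a)-\rho)^+\big),\qquad s'\in S'(s,a). \tag{2}$$

A *trajectory* is a sequence $(s_t,y_t)$ in which each element is a successor of the preceding one. Put $Y=[0,\sigma]\subset\mathbb R^m$ and

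$$\mathcal F(Z)=\{(s,y)\in S\times Y:\ \text{for some }a\in A_s,\text{ all successors lie in }Z\}.$$

The feasibility iteration is $Z_0=S\times Y$, $Z_{k+1}=\mathcal F(Z_k)$. We use the following known facts, valid for all real data.

**Proposition 1** (Golan & Shimkin, 2023, Lemma 1, Theorem 20 and Proposition 21)**.**

(i) *Starting from $y_0=0$, the constraints (1) hold if and only if $y_t\le\sigma$ for all $t$.*

(ii) *The sets $Z_k$ decrease. Their intersection $Z^*$ is the largest fixed point of $\mathcal F$, and consists of the augmented states from which some policy keeps $y_t\le\sigma$ forever with probability one.*

(iii) *A policy is feasible from a point of $Z^*$ if and only if, with probability one, it uses only actions whose successors all lie in $Z^*$.*

Our object of study is the *convergence time*

$$k^*=\inf\{k\ge0: Z_{k+1}=Z_k\}\in\mathbb N_0\cup\{\infty\}.$$

If $k^*$ is finite, then $Z_{k^*}=Z^*$.

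### 2.2. Integer costs and resonant rates

**Assumption 1** (Integer costs)**.** $d(s,a)\in\mathbb Z^m$ for all $s$ and $a$.

This covers all grid-valued costs, since each constraint can be divided by its grid spacing. Nothing is assumed about $\sigma$ or $\rho$. The *size* of such a model is

$$N=|S|\prod_{i=1}^m n_i,\qquad n_i=1+\lfloor\sigma_i\rfloor .$$

Note that a translate of $\mathbb Z$ meets $[0,\sigma_i]$ in at most $n_i$ points.

**Definition 1.** The vector $\rho$ is *resonant* if $\lambda\cdot\rho\in\mathbb Z$ for some nonzero $\lambda\in\mathbb N_0^m$ such that $\lambda_i=0$ whenever $\rho_i$ is rational.

Rational vectors are nonresonant, as is every single rate. Resonant vectors lie in a countable union of hyperplanes. The sign restriction on $\lambda$ matters: for irrational $\theta$, the vector $(\theta,1-\theta)$ is resonant, while $(\theta,\theta)$ is not.

## 3. Structure of the feasibility sets

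Write $Z_k(s)=\{y:(s,y)\in Z_k\}$.

**Lemma 2** (Box structure)**.** *Each $Z_k(s)$ is a finite, possibly empty, union of boxes $[0,c]$ with $c\in Y$. Under Assumption 1 the corners may be chosen with*

$$c_i\in\sigma_i+\{0,1,\dots,k\}\rho_i+\mathbb Z ,$$

*so that $Z_k$ is described by at most $N(k+1)^m$ boxes.*

**Proof.** The claim holds for $k=0$. For $c\ge0$, the set of $y\in Y$ with $(y+d(s,a)-\rho)^+\le c$ is either empty or the box with corner $\min(\sigma,c-d(s,a)+\rho)$. The set $Z_{k+1}(s)$ is obtained from such sets by finite unions and intersections. Intersecting boxes takes componentwise minima of their corners, so the claim follows by induction. □

For $y,z\in Y$, say that $y$ *dominates* $z$ if each coordinate $i$ satisfies one of the following:

- $z_i\le y_i$;
- Assumption 1 holds, $\rho_i\in\mathbb Z$, and $\lfloor\sigma_i-z_i\rfloor=\lfloor\sigma_i-y_i\rfloor$.

If $y\in Z_k(s)$ dominates $z$, then $z\in Z_k(s)$. Indeed, in the second case $\sigma_i-c_i$ is an integer for every corner in Lemma 2, so $y_i\le c_i$ implies $z_i\le c_i$.

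Call a trajectory in $S\times Y$ *critical* if there are no times $t<t'$ such that $s_t=s_{t'}$ and $y_t$ dominates $y_{t'}$.

**Lemma 3** (Critical trajectories)**.** *For every integer $k$ with $1\le k\le k^*$, there is a critical trajectory with $k$ points.*

**Proof.** Consider a point of $Z_j\setminus Z_{j+1}$ with $j\ge1$. Some action has all its successors in $Z_{j-1}$. One of these lies outside $Z_j$, since the point is not in $Z_{j+1}$.

As $Z_{k-1}\ne Z_k$, we obtain a trajectory with $(s_t,y_t)\in Z_{k-1-t}\setminus Z_{k-t}$ for $0\le t<k$. If $t<t'$, $s_t=s_{t'}$ and $y_t$ dominates $y_{t'}$, then $(s_{t'},y_{t'})\in Z_{k-1-t}\subset Z_{k-t'}$, a contradiction. □

**Lemma 4** (Corner policies)**.** *Suppose that $Z^*$ is a union of $B\ge1$ sets of the form $\{s\}\times[0,c]$, with $B$ finite.*

(i) *From every point of $Z^*$ there is a feasible deterministic policy with at most $B$ memory states.*

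(ii) *The transition graph of the MDP has a closed walk of some length $q\in\{1,\dots,B\}$ whose total cost is at most $q\rho$.*

**Proof.** For each corner $(s,c)$, choose an action $a$ whose successors all lie in $Z^*$. For each $s'\in S'(s,a)$, choose a corner $(s',c')$ with $c'\ge(c+d(s,a)-\rho)^+$. A policy that stores a corner and follows these choices maintains $y_t\le c_t\le\sigma$, which gives (i).

The resulting directed graph on the corners has a cycle of length $q\le B$. Summing $c'\ge c+d(s,a)-\rho$ around it gives (ii). □

## 4. Convergence analysis: Integer costs

Assumption 1 is in force throughout this section. For $\alpha\in\mathbb R^n$ and integers $M\ge1$, define

$$Q_\alpha(M)=\inf\big\{q\in\mathbb N,\ q\ge1:\ \{q\alpha_i\}\le1/M\ \text{ for all } i\big\}.$$

This quantity measures simultaneous approximation from one side, and may be infinite. We first bound $k^*$ in terms of $Q_\rho$, then relate $Q_\rho$ to resonance, and finally prove a converse.

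### 4.1. An iteration bound

Let $R$ be the set of indices $i$ with $\rho_i\notin\mathbb Z$, and let $\nu$ be its cardinality.

**Theorem 5** (Iteration bound)**.** *Suppose that $Q_\rho$ is finite-valued. Set $T_{-1}=0$ and*

$$M_j=2^\nu N\,(T_{j-1}+1)^j,\qquad T_j=T_{j-1}+M_j\,Q_\rho(M_j),\qquad j=0,\dots,\nu. \tag{3}$$

*Then $k^*\le T_\nu$.*

**Proof.** Define the *order* of a trajectory as the number of indices $i\in R$ for which $y_{t,i}=0$ at some time. We show by induction on $j$ that a critical trajectory of order at most $j$ has at most $T_j$ points. The case $j=\nu$ and Lemma 3 then prove the theorem.

Suppose that a critical trajectory on the times $0,\dots,T_j$ has order at most $j$. Let $J\subset R$ be the set of indices that vanish on it. Put $q=Q_\rho(M_j)$, and consider the $M_j+1$ times

$$t_h=T_{j-1}+hq,\qquad h=0,\dots,M_j .$$

We label each of them by its state $s_{t_h}$ and by one number for each coordinate $i$.

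*Case $i\notin R$.* The label is $\lfloor\sigma_i-y_{t_h,i}\rfloor$, which takes at most $n_i$ values.

*Case $i\in J$.* The label is $y_{t_h,i}$. Here $j\ge1$. Coordinate $i$ must vanish at one of the times $t_h-T_{j-1},\dots,t_h$. Otherwise these $T_{j-1}+1$ points would form a critical trajectory of order at most $j-1$. Let $t_h-\tau$ be the last such time. From then until $t_h$ the positive part in (2) has no effect on coordinate $i$, so $y_{t_h,i}\in-\tau\rho_i+\mathbb Z$. Hence the label takes at most $n_i(T_{j-1}+1)$ values.

*Case $i\in R\setminus J$.* The label is $y_{t_h,i}+h\{q\rho_i\}$. The positive part never affects this coordinate, so the label lies in $y_{t_0,i}+\mathbb Z$. It also lies in $[0,\sigma_i+1]$, because $h\{q\rho_i\}\le1$. Hence it takes at most $n_i+1\le2n_i$ values.

There are at most $M_j$ combined labels, so two indices $h<h'$ share one. The states at $t_h$ and $t_{h'}$ agree, as do the coordinates in $J$ and the floors for $i\notin R$. For $i\in R\setminus J$,

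$$y_{t_{h'},i}=y_{t_h,i}-(h'-h)\{q\rho_i\}\le y_{t_h,i}.$$

Thus $y_{t_h}$ dominates $y_{t_{h'}}$, contradicting criticality. □

**Remark 1.** Under the grid assumption of Golan and Shimkin, rescaling makes $\rho$ integral. Then $\nu=0$ and $Q_\rho\equiv1$, and Theorem 5 gives $k^*\le|S|\prod_i n_i$. This is the bound of their Theorem 22.

### 4.2. One-sided approximation

For $\alpha\in\mathbb R^n$, let

$$\Delta_\alpha(H)=\min\big\{\|\lambda\cdot\alpha\|:\ \lambda\in\mathbb N_0^n,\ 0<|\lambda|\le H\big\}.$$

**Lemma 6** (Transference)**.** *For each $n\ge1$ there is a positive integer $C$ such that, for all $\alpha\in\mathbb R^n$ and all integers $M\ge2$,*

$$Q_\alpha(M)\le M^C/\Delta_\alpha(M^C).$$

*The right side is read as $\infty$ if its denominator vanishes.*

**Proof.** *Step 1: An alternative.* There is a positive integer $b=b(n)$ with the following property. If $\Lambda$ is an integer matrix with $n$ columns, linearly independent rows, and entries bounded in absolute value by $H\ge2$, then one of the following holds:

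(A) there is an integer vector $z$ with $\sum_l|z_l|\le H^b$ such that $\Lambda^{\mathsf T}z$ is nonnegative and nonzero;

(B) there is an integer vector $w$ with $\Lambda w=0$ and $1\le w_i\le H^b$ for all $i$.

Indeed, by Stiemke's theorem of the alternative, one of the polyhedra

$$\{z:\Lambda^{\mathsf T}z\ge0,\ \mathbf 1\cdot\Lambda^{\mathsf T}z=1\},\qquad \{w:\Lambda w=0,\ w\ge\mathbf 1\}$$

is nonempty. Neither contains a line, so that polyhedron has a vertex. Cramer's rule and clearing denominators give the bounds. If $\Lambda$ has no rows, take $w=\mathbf 1$.

*Step 2: Choice of a scale.* Fix an integer $\kappa\ge4b+12$ so large that

$$e^{-\sqrt L}<\tfrac12(2L+1)^{-n}\qquad\text{for all }L\ge2^\kappa. \tag{4}$$

Put $H_j=M^{\kappa^j}$ for $0\le j\le n+1$, and

$$\eta=\Delta_\alpha(H_{n+1}^{b+1})\big/\big(2H_{n+1}^b\big).$$

We shall take $C\ge(b+1)\kappa^{n+1}$, so there is nothing to prove if $\eta=0$. Assume $\eta>0$.

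Let $U_j$ be the real span of all $\lambda\in\mathbb Z^n$ with $|\lambda|\le H_j$ and $\|\lambda\cdot\alpha\|\le\eta$. These $n+2$ subspaces are nested, so $U_j=U_{j+1}$ for some $j\le n$. Apply Step 1 to a basis of $U_j$ chosen among its generators. Alternative (A) would give a nonzero $\lambda\in\mathbb N_0^n$ with $|\lambda|\le H_j^{b+1}$ and $\|\lambda\cdot\alpha\|\le H_j^b\eta$, contrary to the definition of $\eta$. So (B) holds. Set

$$\delta=1/(4MH_j^b),\qquad v=2\delta w .$$

Then $v$ is orthogonal to $U_j$, and $2\delta\le v_i\le1/(2M)$ for all $i$.

*Step 3: Approximation of $v$.* Let $L=H_{j+1}$ and

$$G(x)=\prod_{i=1}^n\cos^{2L}(\pi x_i)=\sum_{\lambda\in\mathbb Z^n,\ |\lambda|\le L}G_\lambda\, e^{2\pi\mathrm i\lambda\cdot x}.$$

By the binomial theorem, the $G_\lambda$ are nonnegative and sum to one, and $G_0\ge(2L+1)^{-n}$. Put $X=\lceil(2L+1)^n/\eta\rceil$. Then

$$\frac1{X^2}\sum_{t,t'=1}^XG\big((t-t')\alpha-v\big)=\sum_\lambda G_\lambda\, e^{-2\pi\mathrm i\lambda\cdot v}\left|\frac1X\sum_{t=1}^Xe^{2\pi\mathrm it\lambda\cdot\alpha}\right|^2. \tag{5}$$

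The terms with $\lambda\in U_j$ are nonnegative, and the term $\lambda=0$ equals $G_0$. Every other $\lambda$ in the sum has $\|\lambda\cdot\alpha\|>\eta$, because $U_j=U_{j+1}$. Summing the geometric series shows that those terms contribute at most $(2X\eta)^{-2}$ in absolute value. Hence (5) is at least $\frac12(2L+1)^{-n}$.

On the other hand, if $\|x_i\|\ge\delta$ for some $i$, then $G(x)\le(1-4\delta^2)^L\le e^{-L\delta^2}$. Since $\delta\ge H_j^{-b-3}$, the choice of $\kappa$ gives $L\delta^2\ge\sqrt L$. By (4), there is therefore an integer $q_1$ with $|q_1|<X$ and $\|q_1\alpha_i-v_i\|<\delta$ for all $i$.

*Step 4: Correction of the sign.* Dirichlet's pigeonhole argument, applied to $X\alpha$, gives an integer $1\le q_2\le\delta^{-n}$ with $\|q_2X\alpha_i\|<\delta$ for all $i$. Then $q=q_1+q_2X$ is positive and $\|q\alpha_i-v_i\|<2\delta$. By the bounds on $v_i$, we have $0<\{q\alpha_i\}<1/M$ for all $i$.

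Finally, $q\le2X\delta^{-n}$. The numbers $L$, $H_{n+1}$ and $1/\delta$ are bounded by powers of $M$ whose exponents depend only on $n$. Since $\Delta_\alpha$ is nonincreasing, the stated bound follows for $C$ large enough. □

### 4.3. A family of test models

The next lemma works in the opposite direction. It extracts a one-sided approximation from termination of the iteration.

**Lemma 7** (Test models)**.** *Let $\lambda\in\mathbb N_0^m$ be nonzero, and put $\eta=\|\lambda\cdot\rho\|$. There is a deterministic model with integer costs, rates $\rho$ and size $N\le3^m m|\lambda|$ with the following property. If $k^*<\infty$, then some integer $q$ with $1\le q\le N(k^*+1)^m$ satisfies*

$$\{q\rho_i\}\le q\eta\qquad\text{whenever }\lambda_i>0. \tag{6}$$

**Proof.** Let $\ell$ be an integer nearest to $\lambda\cdot\rho$. By changing one coordinate of $\rho$, choose $\bar\rho$ with $\lambda\cdot\bar\rho=\ell$ and $|\bar\rho-\rho|\le\eta$. For $t\ge0$, put

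$$P_t=\lfloor t\bar\rho\rfloor,\qquad \xi_t=t\ell-\lambda\cdot P_t=\sum_i\lambda_i\{t\bar\rho_i\}.$$

Each $\xi_t$ is an integer in $[0,m|\lambda|)$. Let $S$ be the set of these integers, and let $A_s=\{P_{t+1}-P_t:\xi_t=s\}$, a finite nonempty set. Action $a$ has cost $a$ and leads from $s$ to $s+\ell-\lambda\cdot a\in S$. Take $\sigma_i=2$ for all $i$. Note that a closed walk of length $q$ and total cost $g$ satisfies $\lambda\cdot g=q\ell$.

Suppose $k^*<\infty$. If $k^*\eta>1$, then $q=k^*$ satisfies (6) trivially. Otherwise, play the actions $P_{t+1}-P_t$ from $s_0=0$, $y_0=0$. In any window of length $\tau\le k^*$, each cost exceeds its rate by at most $1+\tau\eta\le2$. Thus $y_t\le\sigma$ for $t\le k^*$, and $(0,0)\in Z_{k^*}=Z^*$.

Lemmas 2 and 4 now give a closed walk of length $q\le N(k^*+1)^m$ with integer total cost $g\le q\rho$. For $\lambda_i\ge1$,

$$\{q\rho_i\}\le q\rho_i-g_i\le\lambda\cdot(q\rho-g)=q(\lambda\cdot\rho-\ell)\le q\eta. \qquad\square$$

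### 4.4. Characterization of finite and polynomial convergence

Fix $m$ and $\rho$. Let $K_\rho(n)$ be the supremum of $k^*$ over all models with integer costs, rates $\rho$, real $\sigma\ge0$, and size at most $n$.

**Theorem 8** (Finite convergence)**.**

(i) *The following are equivalent:*

- (a) *$\rho$ is nonresonant;*
- (b) *$K_\rho(n)<\infty$ for all $n$;*
- (c) *$k^*<\infty$ for every model with integer costs and rates $\rho$.*

(ii) *$K_\rho$ is bounded by a polynomial if and only if $Q_\rho$ is bounded by a polynomial.*

(iii) *For Lebesgue-almost every $\rho$, the function $K_\rho$ is bounded by a polynomial whose degree depends only on $m$. It is also polynomially bounded for every nonresonant $\rho$ with algebraic components.*

**Proof.** (i) Let $D$ be a common denominator of the rational components of $\rho$, with $D=1$ if there are none. If all components are rational, then $Q_\rho\le D$. Otherwise let $\alpha$ consist of the irrational components multiplied by $D$, so that

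$$Q_\rho(M)\le D\,Q_\alpha(M). \tag{7}$$

Under (a), $\Delta_\alpha(H)>0$ for all $H$. Thus $Q_\rho$ is finite-valued by Lemma 6, and Theorem 5 gives (b). Clearly (b) implies (c).

If $\rho$ is resonant, apply Lemma 7 to the vector $\lambda$ of Definition 1. Here $\eta=0$, so a finite $k^*$ would make $q\rho_i$ an integer for an irrational $\rho_i$. Hence (c) fails.

(ii) If $Q_\rho$ is polynomially bounded, so is $K_\rho$, by (3).

Conversely, let $K_\rho$ be polynomially bounded. For $I\subset\{1,\dots,m\}$ and integers $D\ge1$, $M\ge2$, let $Q_I(D,M)$ be the least positive multiple $q$ of $D$ with $\{q\rho_i\}\le1/M$ for all $i\in I$. We prove by induction on the cardinality of $I$ that $Q_I(D,M)$ is bounded by a polynomial in $DM$. Taking the full index set and $D=1$ then gives the claim.

For $I=\emptyset$ the value is $D$. Otherwise, apply Lemma 6 to $(D\rho_i)_{i\in I}$. It gives a nonzero $\lambda\in\mathbb N_0^m$ with support $J\subset I$ and $|\lambda|\le DM^C$, such that

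$$Q_I(D,M)\le DM^C/\eta,\qquad \eta=\|\lambda\cdot\rho\|. \tag{8}$$

By Lemma 7 and the hypothesis on $K_\rho$, there is a positive integer $q_1$, polynomially bounded in $DM$, with $\{q_1\rho_i\}\le q_1\eta$ for $i\in J$. By induction, $q=Q_{I\setminus J}(Dq_1,M)$ is also polynomially bounded in $DM$. For $i\in J$,

$$\{q\rho_i\}\le(q/q_1)\{q_1\rho_i\}\le q\eta .$$

If $q\eta\le1/M$, then $Q_I(D,M)\le q$. If not, (8) gives $Q_I(D,M)\le DM^{C+1}q$. Both bounds are polynomial.

(iii) For nonzero $\lambda\in\mathbb Z^m$, the set of $\rho$ in a unit cube with $\|\lambda\cdot\rho\|<|\lambda|^{-m-1}$ has measure at most $2|\lambda|^{-m-1}$. These measures are summable, and each event $\|\lambda\cdot\rho\|=0$ is null. By the Borel–Cantelli lemma, almost every $\rho$ satisfies $\Delta_\rho(H)\ge\varepsilon H^{-m-1}$ for some $\varepsilon>0$ and all $H$. Now apply Lemma 6 and Theorem 5.

Next let $\rho$ be algebraic and nonresonant. The rational case is clear, so take $\alpha$ as in (7). Let its components generate a number field of degree $f$, and choose a positive integer $E$ such that every $E\alpha_i$ is an algebraic integer. For nonzero $\lambda\ge0$ with integer entries, let $\ell$ be an integer nearest to $\lambda\cdot\alpha$. Then $E(\lambda\cdot\alpha-\ell)$ is a nonzero algebraic integer whose conjugates are $O(|\lambda|)$. Its norm is at least one in absolute value, which gives Liouville's inequality $\Delta_\alpha(H)\ge\varepsilon H^{1-f}$. Lemma 6, (7) and part (ii) finish the proof. □

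**Remark 2.** The result also improves the known bound for rational rates. Let $\rho$ be nonresonant with all components irrational, and fix $N$. The finitely many integers $q=Q_\rho(M)$, $M\le M_m$, satisfy the strict inequalities $0<\{q\rho_i\}<1/M$. These persist near $\rho$, so the same bound $T_m$ holds throughout a neighborhood of $\rho$. Thus $k^*$ is locally bounded on an open set of rates of full measure. The grid bound is unbounded over the rational points of every open set, unless $\sigma=0$.

## 5. Convergence analysis: Real costs

We now drop Assumption 1. Since the dynamics depend only on $d-\rho$, a nonterminating model can be shifted to have any prescribed rates. For $m\ge2$, no condition on the rates alone can therefore ensure termination. Nevertheless, termination is typical in the topological sense.

**Theorem 9** (Generic finite convergence)**.** *Fix the underlying MDP and any real $\sigma\ge0$ and $\rho$. The set of real cost functions $d$ for which $k^*<\infty$ contains an open dense set.*

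**Proof.** Let $P$ be the number of state-action pairs, and fix $\beta>0$. Set $T_{-1}=0$ and, for $0\le j\le m$,

$$M_j=|S|\,(T_{j-1}+1)^{jP}\prod_i\big(2+\lfloor\sigma_i/\beta\rfloor\big),\qquad T_j=T_{j-1}+M_j .$$

Let $O_\beta$ consist of the cost functions of the form

$$d_i(s,a)=\rho_i+\beta\big(z_i(s,a)-\varepsilon_i(s,a)\big),\qquad z_i(s,a)\in\mathbb Z,\quad 0<\varepsilon_i(s,a)<1/M_m .$$

This set is open, and every cost function is within distance $\beta$ of it. So $\bigcup_\beta O_\beta$ is open and dense, and it suffices to prove $k^*\le T_m$ on $O_\beta$.

We repeat the induction of Theorem 5, with the order now counting all coordinates. Suppose that a critical trajectory on $0,\dots,T_j$ has a set $J$ of at most $j$ vanishing coordinates. Sample it at $t_h=T_{j-1}+h$ for $0\le h\le M_j$.

For $i\in J$, use the label $y_{t_h,i}$. By the induction hypothesis it is a sum of at most $T_{j-1}$ increments $d_i(s,a)-\rho_i$. It is determined by their multiplicities, and so takes at most $(T_{j-1}+1)^P$ values.

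For $i\notin J$, use the label

$$y_{t_h,i}+\beta\sum_{t_0\le t<t_h}\varepsilon_i(s_t,a_t).$$

It lies in $(y_{t_0,i}+\beta\mathbb Z)\cap[0,\sigma_i+\beta]$, and so takes at most $2+\lfloor\sigma_i/\beta\rfloor$ values.

Including the state, there are at most $M_j$ labels. Two indices $h<h'$ share one, and then $s_{t_{h'}}=s_{t_h}$ and $y_{t_{h'}}\le y_{t_h}$. This contradicts criticality. Lemma 3 gives $k^*\le T_m$. □

## 6. Resonant rates: Undecidability

Theorem 8 leaves open whether another algorithm could handle all resonant rates. We show that none can. Let $\theta=(3-\sqrt5)/2$.

**Theorem 10** (Undecidability)**.** *Let $m=18$ and $\sigma_i=1$ for all $i$, with nine rates equal to $\theta$ and nine equal to $1-\theta$. Given a deterministic MDP with costs in $\{0,1\}^{18}$ and an initial state, it is undecidable whether a feasible policy exists.*

**Proof.** We simulate a two-counter machine started with empty counters, whose halting problem is undecidable (Minsky, 1967). The MDP state serves as a finite control.

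*The Fibonacci word.* Define words $f_0=0$, $f_1=01$ and $f_{k+1}=f_kf_{k-1}$. Let $F_k\ge k+1$ be the length of $f_k$. The limit word $u_1u_2\cdots$ satisfies $u_j=\lfloor(j+1)\theta\rfloor-\lfloor j\theta\rfloor$ (Lothaire, 2002, Chapter 2). We need the classical property

$$\min\{j\ge1:\ u_{j+F_k}\ne u_j\}=F_{k+1}-1,\qquad k\ge1. \tag{9}$$

To verify it, note that $u$ begins with $f_{k+2}=f_kf_{k-1}f_k$. It therefore suffices that $f_kf_{k-1}$ and $f_{k-1}f_k$ differ exactly in their last two letters. This holds for $k=1$. It follows inductively from $f_{k+1}f_k=f_k(f_{k-1}f_k)$ and $f_kf_{k+1}=f_k(f_kf_{k-1})$.

*Registers.* A register is a pair of constraints with rates $(\theta,1-\theta)$. It is *started* from $y=(0,0)$ by charging $(1,1)$, which leads to $y=(1-\theta,\theta)$. While it *runs*, the decision maker chooses one bit per step. Bit 0 costs $(0,1)$ and bit 1 costs $(1,0)$.

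At $y=(1-x,x)$, bit 0 respects the constraints exactly when $x+\theta\le1$, and bit 1 exactly when $x+\theta\ge1$. If $x=\{j\theta\}$ with $j\ge1$, the only admissible bit is therefore $u_j$. It leads to a point of the same form with $x=\{(j+1)\theta\}$. So a register started at time $t$ is forced to emit $u_j$ at time $t+j$.

An *idle* register is charged $(0,0)$. It returns to $y=(0,0)$ within three steps, since $1-\theta>\theta>1/3$.

*Chains.* A chain performs runs $1,2,3,\dots$, using three registers cyclically. Given bits $\delta_k$, with $\delta_1=0$, it starts these runs at the times

$$t_1=0,\qquad t_{k+1}=t_k+F_k+\delta_k . \tag{10}$$

The first two starts are built into the control. After $t_{k+1}$, the control compares the current bit of run $k+1$ with the bit that run $k$ emitted $\delta_k$ steps earlier. At time $t_{k+1}+j$ these bits are $u_j$ and $u_{j+F_k}$. By (9), they first differ at time $t_{k+1}+F_{k+1}-1$. The control then stops run $k$, reads $\delta_{k+1}$, and starts run $k+2$ after $1+\delta_{k+1}$ steps.

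This realizes (10) with finite memory. The register of run $k$ is idle for at least $F_{k+2}\ge5$ steps, so it is ready for run $k+3$.

*Counters.* Use three chains, indexed by $h=0,1,2$. For $k\ge2$ and $h=1,2$, we maintain that $t_k^h-t_k^0$ is the value of counter $h$ after $k-2$ instructions. This holds for $k=2$.

The counter values lie between $0$ and $k-2<F_k-1$. Hence all three $k$th starts occur before any bit $\delta_k^h$ is read. The control observes which starts coincide, and so knows which counters are zero. It executes the next instruction by setting $(\delta_k^0,\delta_k^1,\delta_k^2)$ to $(0,1,0)$ to increment counter 1, and to $(1,0,1)$ to decrement it. Counter 2 is treated symmetrically, and $(0,0,0)$ leaves both unchanged. By (10), the invariant is preserved.

An action of the MDP is a vector of nine bits, one for each register. Bits of registers that are not running are ignored. A wrong bit violates a constraint at once, so the ensuing transitions are immaterial. If the machine halts, the control enters an absorbing state with all costs equal to one, which forces a violation. A feasible policy therefore exists exactly when the machine does not halt. □

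In contrast, feasibility is decidable for integer costs, algebraic $\sigma$ and nonresonant algebraic $\rho$. The corners in Lemma 2 can then be computed and compared exactly, and Theorem 8 guarantees termination.

## 7. Constrained optimization

Consider maximizing the expected discounted reward, with rewards in $[0,1]$ and discount factor $\gamma\in(0,1)$. Off the grid, the reachable augmented states may be infinite in number. Finite memory nevertheless suffices for near-optimality, without relaxing the constraints.

**Corollary 11** (Finite-memory policies)**.** *Suppose that Assumption 1 holds, $\rho$ is nonresonant, and $(s,0)\in Z^*$. For every integer $T\ge1$, there is a deterministic policy that is feasible from $s$, uses at most $N(T+1)^{m+1}+N(k^*+1)^m$ memory states, and earns within $\gamma^T/(1-\gamma)$ of the constrained optimum.*

**Proof.** Starting from $y_0=0$, we have $y_{t,i}\in-\{0,\dots,T\}\rho_i+\mathbb Z$ for $t\le T$. So at most $N(T+1)^m$ points of $S\times Y$ are reachable at each such time. Apply backward induction on these points, allowing only actions whose successors lie in $Z^*$. By Proposition 1, this maximizes the expected discounted sum of the first $T$ rewards over all feasible policies.

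At time $T$, switch to the corner policy of Lemma 4, which is available by Theorem 8 and Lemma 2. The remaining rewards total at most $\gamma^T/(1-\gamma)$. □

## 8. An illustrative example

Two flows share a link that must serve one of them in every slot. There is one state, the two actions cost $(1,0)$ and $(0,1)$, and $\sigma=(1,1)$.

First take $\rho=(\sqrt2-1,\sqrt3-1)$. These data lie on no common grid, but $\rho$ is nonresonant. The corners of $Z_1$ are $(\rho_1,1)$ and $(1,\rho_2)$. Those of $Z_2$ are

$$(\rho_1,1),\qquad(1,2\rho_2-1),\qquad(2\rho_1,\rho_2).$$

Serving flows $1,2,2$ at these respective corners leads from each into the box of the next, cyclically. Hence $Z_3=Z_2$ and $k^*=2$. The corner policy is a schedule of period three.

Now take the resonant vector $\rho=(\sqrt2-1,2-\sqrt2)$. The register calculation of Section 6, with $\rho_1$ in place of $\theta$, shows that $y$ can be kept on the segment $y_1+y_2=1$. So $Z^*$ is nonempty. A closed walk of length $q$ has total cost $g$ with $g_1+g_2=q$. The inequality $g\le q\rho$ would then force $g=q\rho$, which is impossible. By Lemmas 2 and 4, $k^*=\infty$. Moreover, lowering either rate by any amount leaves no feasible policy, since the rates would sum to less than one.

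## 9. Conclusion

For grid-valued costs, resonance of the rates is the only obstruction to finite convergence of the feasibility iteration. The burstiness parameters may be arbitrary, and one-sided approximation of the rates determines whether convergence is polynomial. At resonant rates, feasibility itself can be undecidable.

Some questions remain open. The degree of our polynomial bound grows quickly with $m$, and we have not tried to optimize it. For arbitrary real costs we proved termination on an open dense set, and we do not know whether it holds almost everywhere. The least number of constraints for which feasibility is undecidable is also not determined here.
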